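# A pseudo-polynomial extended formulation implying all submodular cuts for concave utility functions composed with a set-union operator

Claude

*Autonomous unpublished manuscript*

**Abstract** Coniglio, Furini, and Ljubić compared three reformulations for maximizing an expected concave increasing utility of covered weight. They are based on submodular cuts and on outer approximation combined with submodular or Benders cuts. For an affine utility, one small linear program implies all these cuts. For a nonlinear utility, no family dominates both of the others. We ask whether a small linear program implying all of them still exists. We prove that it does for integer item weights, with size polynomial in the dimensions of the instance and in the total weight. For real weights, a formulation of size polynomial in the dimensions and in $1/\varepsilon$ implies every cut up to $\varepsilon$ times the range of the utility. The construction uses sorting networks, and the degree of the polynomial is too large for computation. We also prove three worst-case lower bounds. The polyhedron defined by the submodular cuts has no polynomial-size extended formulation. For every nonaffine utility, no polynomial-size relaxation implies all lifted inequalities derived from the Benders cuts. For some utilities, the exact result requires size at least of the order of the square root of the total weight.

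**Keywords** Submodular maximization · Extended formulations · Sorting networks · Knapsack-cover inequalities · Benders decomposition

**Mathematics Subject Classification** 90C57 · 90C27 · 90C11 · 90C05

## 1 Introduction

The inequalities of Nemhauser et al. [21], known as submodular cuts, turn the maximization of a submodular function into a mixed integer linear program. There are exponentially many of them, and their separation at fractional points is $\mathcal{NP}$-hard already for coverage functions (Calinescu et al. [6]). For coverage functions, this causes no difficulty, because the standard covering linear program (LP) implies them all. We study whether an analogous LP exists when a concave utility is applied to the covered weight.

### 1.1 The problem studied in Coniglio et al. [8]

Let $N$ be a set of $n$ items and $\hat N$ a set of $\hat n$ metaitems. Item $j$ is covered by the metaitems in a nonempty set $\hat N(j)$, and $N(S)$ denotes the set of items covered by $S\subseteq\hat N$. Each of $m$ scenarios $i\in M$ has a probability $\pi_i$, weights $a_{ij}\ge0$, and an offset $d_i\ge0$. Throughout, the utility $f:\mathbb R\to\mathbb R$ is concave, strictly increasing, and differentiable. The problem is

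$$
\max\Big\{\sum_{i\in M}\pi_ih_i(S):\ \chi^S\in Y\Big\},\qquad h_i(S):=f(q_i(S)),\qquad q_i(S):=d_i+\sum_{j\in N(S)}a_{ij},\tag{1}
$$

where $\chi^S$ is the incidence vector of $S$ and $Y$ is a polyhedron. We omit the index $i$ when dealing with one scenario.

For a set function $h$, let $\varrho^h_\ell(S):=h(S\cup\{\ell\})-h(S)$. The submodular cuts for $h$ are, for all $S\subseteq\hat N$,

$$
w\le h(S)+\sum_{\ell\notin S}\varrho^h_\ell(S)\,y_\ell-\sum_{\ell\in S}\varrho^h_\ell(\hat N\setminus\{\ell\})(1-y_\ell),\tag{SC1}
$$

$$
w\le h(S)+\sum_{\ell\notin S}\varrho^h_\ell(\emptyset)\,y_\ell-\sum_{\ell\in S}\varrho^h_\ell(S\setminus\{\ell\})(1-y_\ell).\tag{SC2}
$$

For increasing $h$, Constraints (SC1) imply

$$
w\le h(S)+\sum_{\ell\notin S}\varrho^h_\ell(S)\,y_\ell.\tag{SC3}
$$

The reformulation Ref(SC) of [8] imposes (SC1) and (SC2) in every scenario.

The other two reformulations, Ref(OA+SC) and Ref(OA+BC), linearize the convex constraint

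$$
w\le f(Q(y)),\qquad Q(y):=d+\sum_{j\in N}a_j\min\{1,y(\hat N(j))\},\tag{OA}
$$

where $y(A):=\sum_{\ell\in A}y_\ell$. Each of their cuts replaces $f$ by a tangent and $Q$ by an affine upper bound (see [8, Propositions 10 and 11]), so each is implied by (OA). The upper bounds given by the Benders cuts are

$$
Q(y)\le\lambda_C(y):=d+\sum_{j\in C}a_j+\sum_{j\notin C}a_j\,y(\hat N(j)),\qquad C\subseteq N.\tag{BC}
$$

### 1.2 A question on the strength of the reformulations

Coniglio et al. [8] prove that the cuts of Ref(OA+BC) dominate all the others when $f$ is affine. They also show that this fails for nonlinear $f$. The failure is substantial: the LP relaxation of Ref(OA+BC) can be weaker than that of Ref(SC) by an unbounded factor (Remark 1). This leads to the following question.

> *For a nonlinear utility, is there an LP of polynomial size that is valid for Problem (1) and implies all the cuts of the three reformulations?*

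The LP may use additional variables and may be strictly stronger than the cuts. The hardness of separation therefore does not rule it out.

### 1.3 Related work

If each metaitem covers only its own item, Problem (1) is the problem of Ahmed and Atamtürk [1]. Lifted inequalities for it are derived in [1], Shi et al. [25], and Li et al. [20]. For small integer weights, dynamic programming gives a compact description of the convex hull of each scenario. Calinescu et al. [6] give a tractable relaxation implying (SC3) for sums of weighted matroid rank functions. Neither approach covers a general concave function of covered weight. Bai et al. [3] study the analogue of (OA) for nested concave functions.

For the function $\min\{B,q\}$ and $w=B$, Constraints (SC3) become

$$
\sum_{\ell\notin S}\min\{\varrho^q_\ell(S),\,B-q(S)\}\,y_\ell\ge B-q(S),\qquad S\subseteq\hat N:\ q(S)<B.\tag{KC}
$$

These are the submodular cover inequalities of Wolsey [26] for a partial covering constraint. Bera et al. [5], Inamdar and Varadarajan [17], and Chekuri et al. [7] use such inequalities in approximation algorithms, separating only those needed for rounding.

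The closest work is that of Bazzi et al. [4] and Fiorini et al. [11]. Bazzi et al. obtain a quasi-polynomial formulation implying a slightly weakened form of (KC) when $q$ is additive, with arbitrary weights. They use the fact that the set of truncated coefficients is determined by one threshold. With a set-union operator, this set has exponentially many possibilities. Fiorini et al. imply all valid monotone inequalities of pitch $p$ with a size exponential in $p$, and the pitch of (KC) can be as large as $B-q(S)$.

Both papers build on a connection between extended formulations and the games of Karchmer and Wigderson [19], found by Hrubeš [16] and Göös et al. [15]. From this line of work we take the idea of tracing a disagreement between two inputs backwards through a monotone circuit. We also use local distributions in the style of Sherali and Adams [24]. Goemans [14] used sorting networks to build an extended formulation of the permutahedron.

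### 1.4 Contribution and outline of the paper

We answer the question affirmatively for polynomially bounded integer weights (Proposition 5). After rescaling $f$, this includes the instances of Problem (1) generated in [8, Sect. 6.1.1]. Our reformulation implies every cut exactly and can be written down in polynomial time.

The main step is to trace all the disagreements at once. In a sorting network they travel along disjoint paths. A fractional solution therefore yields one flow for each metaitem, and the coefficients of the submodular cuts arise from capacity bounds on these flows.

Section 2 collects the tools. Section 3 presents the reformulation, and Sect. 4 analyzes its strength. Section 5 treats real weights, up to an additive error, and nested utilities of bounded depth. Section 6 contains the lower bounds, and Sect. 7 concludes. The results are theoretical, and we report no experiments.

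## 2 Preliminaries

A polyhedron $P\subseteq\mathbb R\times[0,1]^{\hat n}$ is *valid* for a set function $h$ if it contains $(h(T),\chi^T)$ for all $T\subseteq\hat N$. It *implies* an inequality if all its points satisfy it. An *extended formulation* of $P$ is a system of linear equations and inequalities that projects onto $P$. Its *size* is the number of inequalities. Our upper bounds also hold for the numbers of variables and equations.

A *comparator* has two input wires and two output wires. Its outputs carry the maximum and the minimum of its inputs. A *sorting network* is an acyclic network of comparators that puts every input in nonincreasing order. Its *depth* is the largest number of comparators on a directed path.

**Proposition 1** (Ajtai et al. [2]) *A sorting network with $s$ inputs and depth $O(\log s)$ can be constructed in time polynomial in $s$.*

## 3 A reformulation based on sorting networks

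We first decompose the utility into simpler functions, and then build an LP for each of them.

### 3.1 Decomposition into capacity trees

A *capacity tree* is a rooted tree in which each leaf is labeled by a metaitem and each inner node $v$ has a capacity $b_v\in\mathbb Z_+$. Labels may repeat. The *height* is the largest number of inner nodes on a path from the root to a leaf. We use the following notation:

- $L$ is the set of leaves, and $L_v$ is the set of leaves in the subtree of $v$;
- $L(T)$ is the set of leaves with a label in $T\subseteq\hat N$, and $L(\ell):=L(\{\ell\})$;
- $\sum_u$ ranges over the children of the node $v$ under consideration.

For $X\subseteq L$, let $r_e(X):=|X\cap\{e\}|$ at a leaf $e$, and let

$$
r_v(X):=\min\Big\{b_v,\sum_ur_u(X)\Big\}
$$

at an inner node. The function $r$ obtained at the root is the rank function of a laminar matroid. Its independent sets are the sets $X$ with $|X\cap L_v|\le b_v$ for all inner nodes $v$. We put $g_v(T):=r_v(L(T))$, and we call $g(T):=r(L(T))$ the *function of the tree*.

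Consider a scenario with integer weights and total weight $W:=\sum_ja_j$. For $B=1,\dots,W$, let

$$
g^B(T):=\min\Big\{B,\sum_{j\in N(T)}a_j\Big\}.
$$

This is the function of a tree of height two with at most $\hat nW$ leaves. The root has capacity $B$. For each item $j$, it has $a_j$ children of capacity one, and each of these has one leaf for every $\ell\in\hat N(j)$.

**Lemma 1** *Let $\Delta_B:=f(d+B)-f(d+B-1)$ for $1\le B\le W$, let $\Delta_{W+1}:=0$, and let $\mu_B:=\Delta_B-\Delta_{B+1}$. Then $\mu_B\ge0$ and*

$$
f(d)+\sum_{B=1}^W\mu_B\min\{B,x\}\le f(d+x),\qquad x\in[0,W],
$$

*with equality for integer $x$. In particular, $h=f(d)+\sum_B\mu_Bg^B$.*

*Proof* We have $\mu_B\ge0$ because $f$ is concave and increasing. The left-hand side has slope $\Delta_B$ on $[B-1,B]$, so it interpolates $f(d+\cdot)$ linearly between consecutive integers. The inequality follows from concavity. □

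### 3.2 The network of a capacity tree

Fix a capacity tree. Each leaf $e$ has an input wire, also called $e$, which it *keeps*. We process the inner nodes from the bottom up. At node $v$, the wires kept by its children enter a sorting network. The first $b_v$ outputs, or all of them if there are fewer, are *kept* by $v$. The other outputs are *discarded* at $v$. A wire always ends when it enters a comparator, and the outputs of that comparator are new wires.

By induction on the tree, the following holds on input $\chi^X$:

$$
\text{the wires kept by $v$ carry $r_v(X)$ ones, and those discarded at $v$ carry $\Big(\sum_ur_u(X)-b_v\Big)^+$ ones.}\tag{2}
$$

In particular, all discarded wires carry zero if $X$ is independent.

A *path* is a nonempty sequence of wires in which any two consecutive wires are an input and an output of one comparator. We say that the path *crosses* these comparators. Let $D$ be the largest number of comparators crossed by a path. For a tree of height $\nu$, Proposition 1 gives $D=O(\nu\log(|L|+1))$.

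### 3.3 Local distributions along paths

We introduce Boolean symbols $\mathsf Z_k$ for the wires and $\mathsf Y_\ell$ for the metaitems, subject to three kinds of *rules*:

- (R1) the outputs of each comparator are the maximum and the minimum of its inputs;
- (R2) $\mathsf Z_k=0$ for each discarded wire $k$;
- (R3) $\mathsf Z_e\le\mathsf Y_\ell$ for each leaf $e\in L(\ell)$.

For a path $\omega$ and any metaitem $\ell$, the *window* $V(\omega,\ell)$ consists of $\mathsf Y_\ell$ and the symbols of all wires that lie on $\omega$ or are incident to a comparator crossed by $\omega$. A set of symbols is *local* if it is contained in a window.

The LP has a variable $p(V,\sigma)\ge0$ for each local set $V$ and each $\sigma\in\{0,1\}^V$. We impose the following linear conditions:

- $\sum_\sigma p(V,\sigma)=1$;
- summing $p(V,\cdot)$ over the two values of one symbol gives the variables of the set obtained by deleting that symbol;
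- $p(V,\sigma)=0$ if $\sigma$ violates a rule whose symbols all belong to $V$.

Every event determined by a local set thus has a well-defined probability, denoted by $\Pr$, which is linear in $p$. We do not assume that these probabilities come from a joint distribution of all the symbols. The remaining constraints are

$$
y_\ell=\Pr[\mathsf Y_\ell=1],\qquad z_k=\Pr[\mathsf Z_k=1],\qquad w\le z(L),\tag{3}
$$

$$
z(L_v)\le b_v\ \text{ for each inner node }v,\qquad z(L(\ell))\le g(\{\ell\})\,y_\ell\ \text{ for each }\ell\in\hat N.\tag{4}
$$

Let $P_0(g)$ be the projection of this system onto $(w,y)$. If there are no leaves, we let $P_0(g):=\{(w,y):w\le0,\ y\in[0,1]^{\hat n}\}$.

**Proposition 2** *The polyhedron $P_0(g)$ is valid for $g$. For trees of bounded height, its defining system can be constructed in time polynomial in $\hat n$ and $|L|$.*

*Proof* Given $T$, take an independent set $X\subseteq L(T)$ with $|X|=g(T)$. Put $\mathsf Y=\chi^T$, and let $\mathsf Z$ be the wire values on input $\chi^X$. This assignment obeys all the rules. The distributions concentrated on it satisfy (3) and (4) with $w=g(T)$.

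Every path extends to a maximal one, and there are at most $|L|2^D$ maximal paths. A window contains at most $3D+2$ symbols. Hence there are at most $\hat n|L|2^D3^{3D+2}$ variables $p(V,\sigma)$. For bounded height, this number is polynomial, and the constraints can be listed in polynomial time. □

### 3.4 The reformulation Ref(SN)

To obtain the last sum in (SC1), we apply the construction a second time, after removing an additive part of $g$.

**Lemma 2** *Let $\kappa_\ell:=\varrho^g_\ell(\hat N\setminus\{\ell\})$. Then $\bar g(T):=g(T)-\kappa(T)$ is the function of a capacity tree with no more leaves and no greater height. This tree can be found in polynomial time.*

*Proof* For each $\ell$, extend a maximal independent subset of $L\setminus L(\ell)$ to a maximal independent subset of $L$. Let $I_\ell\subseteq L(\ell)$ be the set of added leaves, so that $|I_\ell|=\kappa_\ell$. By submodularity,

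$$
r(X\cup I_\ell)=r(X)+\kappa_\ell\qquad\text{for all }X\subseteq L\setminus L(\ell).
$$

Let $I:=\bigcup_\ell I_\ell$. Adding the sets $I_\ell$ one at a time shows that $I$ is independent and that

$$
r(L(T)\cup I)=g(T)+\kappa(\hat N\setminus T).
$$

Delete the leaves in $I$, decrease each $b_v$ by $|I\cap L_v|$, and remove the inner nodes left without leaves. The new tree represents the contraction of the matroid by $I$. Its function is $r(L(T)\cup I)-|I|=\bar g(T)$. □

The polyhedron

$$
P(g):=\{(w,y)\in P_0(g):\ (w-\kappa^\top y,\,y)\in P_0(\bar g)\}
$$

is valid for $g$ by Proposition 2. For integer weights, we define the *Reformulation based on Sorting Networks*:

$$
\begin{aligned}
(\text{Ref(SN)})\qquad\max\ \ &\sum_{i\in M}\pi_iw_i\\
\text{s.t.}\ \ &w_i\le f(d_i)+\sum_{B=1}^{W_i}\mu_{iB}\,w_{iB},&&i\in M,\\
&(w_{iB},y)\in P(g^B_i),&&i\in M,\ B=1,\dots,W_i,\\
&y\in Y\cap\{0,1\}^{\hat n}.
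\end{aligned}
$$

The utility function appears only in the first $m$ constraints.

## 4 On the strength of Ref(SN)

In Sects. 4.1–4.3, we fix a capacity tree, a feasible point of the system defining $P_0(g)$, and a set $S\subseteq\hat N$.

### 4.1 Decomposition into flows

Let $\alpha_k\in\{0,1\}$ be the value of wire $k$ on input $\chi^{L(S)}$. Under an assignment of the symbols, we call wire $k$ *active* if $\mathsf Z_k\ne\alpha_k$.

A comparator is monotone and preserves the number of ones. Therefore, if (R1) holds at a comparator, exactly one of the following cases occurs.

1. Exactly one input is active. Then exactly one output is active, and it has the same $\alpha$-value as that input. We *link* these two wires.
2. Both inputs are active and have the same $\alpha$-value. Then both outputs are active and have that $\alpha$-value. We link the first input to the first output and the second input to the second output.
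3. No input is active, or both are active and have different $\alpha$-values. Then no output is active, and we create no link.

Thus each active output is linked to exactly one input, and each input is linked to at most one output.

For a path $\omega$, let $E(\omega)$ be the event that all its wires are active and all consecutive ones are linked. This event is determined by the wire symbols in $V(\omega,\ell)$. For a metaitem $\ell$, a wire $k$, and $t\in\{0,1\}$, define

$$
\varphi^t_\ell(k):=\sum_{\omega\text{ from }L(\ell)\text{ to }k}\Pr[E(\omega),\ \mathsf Y_\ell=t],\qquad\varphi_\ell:=\varphi^0_\ell+\varphi^1_\ell.
$$

These numbers are nonnegative, and they vanish on the leaves outside $L(\ell)$.

**Lemma 3** *The following statements hold.*

(a) *$\sum_{\ell\in\hat N}\varphi_\ell(k)=|z_k-\alpha_k|$ for every wire $k$.*

(b) *$\varphi^1_\ell(k)\le y_\ell$ and $\varphi^0_\ell(k)\le1-y_\ell$.*

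(c) *For each inner node $v$, the sum of $\varphi^t_\ell$ over the wires kept by or discarded at $v$ is at most its sum over the wires kept by the children of $v$.*

(d) *If $\ell\notin S$, then $\varphi^0_\ell=0$, and $\varphi_\ell(k)=0$ whenever $\alpha_k=1$.*

(e) *If $\ell\in S$, then $\varphi^0_\ell(e)=1-y_\ell$ for each $e\in L(\ell)$, and $\varphi_\ell(k)=0$ whenever $\alpha_k=0$.*

*Proof* Suppose that the first wire of $\omega$ is an output of a comparator with inputs $k'$ and $k''$. Under (R1), the event $E(\omega)$ is the disjoint union of $E(k'\omega)$ and $E(k''\omega)$. All three events are determined by the single window $V(k'\omega,\ell)=V(k''\omega,\ell)$. Consequently,

$$
\Pr[E(\omega),\mathsf Y_\ell=t]=\Pr[E(k'\omega),\mathsf Y_\ell=t]+\Pr[E(k''\omega),\mathsf Y_\ell=t].
$$

Start with the path consisting of $k$ alone, and apply this identity until all paths start at leaves. We obtain

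$$
\sum_{\omega\text{ from }L\text{ to }k}\Pr[E(\omega),\mathsf Y_\ell=t]=\Pr[k\text{ is active},\ \mathsf Y_\ell=t].\tag{5}
$$

Summing (5) over $t$ and grouping the paths by the label of their first wire gives (a). Retaining in (5) only the paths that start in $L(\ell)$ gives (b).

Now suppose that $\omega$ ends at an input of a comparator with outputs $k'$ and $k''$. Then $E(\omega k')$ and $E(\omega k'')$ are disjoint subevents of $E(\omega)$, and again one window determines all three. Summing over the paths from $L(\ell)$ shows that the total of $\varphi^t_\ell$ on the two outputs is at most its total on the two inputs. Adding these inequalities over the comparators of $v$ gives (c).

Linked wires have the same $\alpha$-value, and a leaf of $L(\ell)$ has $\alpha$-value one exactly when $\ell\in S$. This proves the second assertions of (d) and (e). For the first assertions, let $e\in L(\ell)$. By (R3), $\mathsf Y_\ell=0$ forces $\mathsf Z_e=0$. In that event, $e$ is inactive if $\ell\notin S$ and active if $\ell\in S$. □

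### 4.2 Constraints (SC3) and (SC1)

**Proposition 3** *For the function $g$ of any capacity tree, $P_0(g)$ implies (SC3) and $P(g)$ implies (SC1).*

*Proof* Fix $\ell\notin S$, and let $\Phi_\ell(v)$ be the sum of $\varphi_\ell$ over the wires kept by $v$. We prove by induction that

$$
\Phi_\ell(v)\le\varrho^{g_v}_\ell(S)\,y_\ell.\tag{6}
$$

By Lemma 3(b) and (d), $\varphi_\ell$ is at most $y_\ell$ on every wire. This proves (6) at the leaves.

At an inner node, the definition of $g_v$ gives

$$
\varrho^{g_v}_\ell(S)=\min\Big\{b_v-g_v(S),\ \sum_u\varrho^{g_u}_\ell(S)\Big\}.
$$

By (2), at most $b_v-g_v(S)$ wires kept by $v$ have $\alpha$-value zero, and $\varphi_\ell$ vanishes on the others. Hence $\Phi_\ell(v)\le(b_v-g_v(S))y_\ell$. Lemma 3(c) and the induction hypothesis also give $\Phi_\ell(v)\le\sum_u\varrho^{g_u}_\ell(S)y_\ell$. This proves (6).

Let $K$ be the set of wires kept by the root. By (R1), the sum of $z$ is preserved at each comparator, so (R2) yields $z(L)=z(K)$. Exactly $g(S)$ wires of $K$ have $\alpha$-value one. Using Lemma 3(a) and (e) for the others, we get

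$$
w\le z(K)\le g(S)+\sum_{k\in K:\,\alpha_k=0}\ \sum_{\ell\notin S}\varphi_\ell(k)\le g(S)+\sum_{\ell\notin S}\varrho^g_\ell(S)\,y_\ell.
$$

This is (SC3).

For $(w,y)\in P(g)$, the same result applied to $\bar g$ gives

$$
w-\kappa^\top y\le g(S)-\kappa(S)+\sum_{\ell\notin S}\big(\varrho^g_\ell(S)-\kappa_\ell\big)y_\ell,
$$

which rearranges to (SC1). □

### 4.3 Constraints (SC2)

**Proposition 4** *For the function $g$ of any capacity tree, $P_0(g)$ implies (SC2).*

*Proof* Let $R_v$ be the set of wires discarded in the subtree of $v$. For $\ell\in S$ and $t\in\{0,1\}$, put

$$
\Psi^t_\ell(v):=\sum_{e\in L_v}\varphi^t_\ell(e)-\sum_{k\in R_v}\varphi^t_\ell(k).
$$

Adding Lemma 3(c) over the inner nodes of the subtree shows that $\Psi^t_\ell(v)\ge0$. We prove by induction that

$$
\Psi^0_\ell(v)\ge\varrho^{g_v}_\ell(S\setminus\{\ell\})(1-y_\ell).\tag{7}
$$

At the leaves, this follows from Lemma 3(e). At an inner node, let $\xi_v:=(\sum_ug_u(S)-b_v)^+$. The definition of $g_v$ gives

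$$
\varrho^{g_v}_\ell(S\setminus\{\ell\})=\Big(\sum_u\varrho^{g_u}_\ell(S\setminus\{\ell\})-\xi_v\Big)^+.
$$

By (2), exactly $\xi_v$ wires discarded at $v$ have $\alpha$-value one. Lemma 3(b) and (e) therefore give

$$
\Psi^0_\ell(v)\ge\sum_u\Psi^0_\ell(u)-\xi_v(1-y_\ell).
$$

Together with the induction hypothesis and $\Psi^0_\ell(v)\ge0$, this proves (7).

Now let $v$ be the root. Every $k\in R_v$ has $z_k=0$, and exactly $|L(S)|-g(S)$ of these wires have $\alpha_k=1$. By Lemma 3(a), (d), and (e),

$$
\sum_{\ell\in S}\sum_{k\in R_v}\varphi_\ell(k)=|L(S)|-g(S),\qquad\sum_{\ell\in S}\sum_{e\in L}\varphi_\ell(e)=|L(S)|-z(L(S)).
$$

Subtracting these identities and using (7), we obtain

$$
z(L(S))=g(S)-\sum_{\ell\in S}\big(\Psi^0_\ell(v)+\Psi^1_\ell(v)\big)\le g(S)-\sum_{\ell\in S}\varrho^g_\ell(S\setminus\{\ell\})(1-y_\ell).
$$

By (4), we also have $z(L\setminus L(S))\le\sum_{\ell\notin S}\varrho^g_\ell(\emptyset)y_\ell$. Since $w\le z(L)$, adding the two bounds gives (SC2). □

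### 4.4 The case of Problem (1)

**Proposition 5** *Suppose that the weights are integers, and let $W:=\max_i\sum_ja_{ij}$. Then Ref(SN) is a correct reformulation of Problem (1). In every scenario, its LP relaxation implies (SC1), (SC2), and (OA), and hence all the cuts of Ref(SC), Ref(OA+SC), and Ref(OA+BC).*

*Apart from the description of $Y$, its size is polynomial in $m$, $\hat n$, and $W$. Given the values $f(d_i+B)$ for $B=0,\dots,W$, it can be constructed in time polynomial in the input size and $W$.*

*Proof* Fix a scenario. For fixed $S$ and $y$, the right-hand sides of (SC1) and (SC2) are linear in the set function. By Propositions 3 and 4, $(w_B,y)$ satisfies these cuts for $g^B$. Multiplying them by $\mu_B\ge0$, summing over $B$, and adding $f(d)$ gives the cuts for $h$, by Lemma 1.

Rule (R3) gives $z_e\le y_\ell$ for $e\in L(\ell)$. Together with (3) and (4) for the tree of $g^B$, this yields $w_B\le\min\{B,Q(y)-d\}$. Lemma 1 with $x=Q(y)-d$ now gives (OA).

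At $y=\chi^T$, the value $w=h(T)$ is feasible because each $P(g^B)$ is valid. No larger value is feasible, by (SC1) with $S=T$. This proves correctness. The bounds on size and time follow from Proposition 2 and Lemma 2. □

**Corollary 1** *Suppose that the weights are integers, $f(0)\ge0$, and $Y$ is the independence polytope of a matroid. Then the optimal value of Problem (1) is at least $1-1/e$ times the LP bound of Ref(SN).*

*Proof* Calinescu et al. [6] prove the following. If $h$ is nonnegative, increasing, and submodular, and $y\in Y$, then some independent set has value at least $1-1/e$ times the smallest right-hand side of (SC3) at $y$. Apply this to $\sum_i\pi_ih_i$ and use Proposition 5. □

If $f(0)=0$, maximum coverage is the special case with one scenario per item. By Feige [10], no polynomial-time computable bound then has a better constant unless $\mathcal P=\mathcal{NP}$.

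**Remark 1** Constraint (OA) alone gives no constant guarantee. Take $m$ equally likely scenarios, $m$ items, and $m$ metaitems, each covering its own item. Let $d_i=0$, $a_{ii}=m$, $a_{ij}=0$ for $j\ne i$, and $f(x)=1-e^{-x}$. If only one metaitem may be chosen, the optimum is below $1/m$. However, the point with $y_\ell=1/m$ and $w_i=1-1/e$ satisfies (OA).

Setting $w=B$ in $P_0(g^B)$ and applying Propositions 2 and 3 gives the following result for partial covering.

**Corollary 2** *Let $d=0$, let the weights be integers of total $W$, and let $B\in\{1,\dots,W\}$. The set $\{\chi^T:q(T)\ge B\}$ has an LP relaxation of size polynomial in $\hat n$ and $W$ that implies all inequalities (KC).*

## 5 Generalization to real weights and nested utility functions

The dependence on $W$ can be removed at the price of a small additive error.

**Proposition 6** *Consider a scenario with nonnegative real weights, and let $H:=h(\hat N)-h(\emptyset)$. For every $\varepsilon\in(0,1)$, there is a polyhedron, valid for $h$, on which (SC1), (SC2), and (OA) are violated by at most $\varepsilon H$. It has an extended formulation of size polynomial in $n$, $\hat n$, and $1/\varepsilon$.*

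*Proof* After translating $f$, we may assume that $d=0$ and $f(0)=0$. The case $H=0$ is trivial. Let $s:=\lceil2(\hat n+1)/\varepsilon\rceil$, and define $B_k$ by $f(B_k)=kH/s$ for $k=0,\dots,s$.

The piecewise linear interpolant of $f$ at these points has the form $\tilde f(x)=\sum_{k=1}^s\mu_k\min\{B_k,x\}$, with $\mu_k\ge0$ and $\sum_k\mu_kB_k=H$. It satisfies $0\le f-\tilde f\le H/s$ on $[0,\sum_ja_j]$. For $k\ge1$, put

$$
\theta_k:=\frac{B_k}{ns},\qquad a^k_j:=\min\{ns,\lfloor a_j/\theta_k\rfloor\},\qquad\tilde g_k(T):=\min\Big\{ns,\sum_{j\in N(T)}a^k_j\Big\}.
$$

Then $0\le\min\{B_k,q(T)\}-\theta_k\tilde g_k(T)\le n\theta_k=B_k/s$. Consequently, $\tilde h:=\sum_k\mu_k\theta_k\tilde g_k$ satisfies $0\le h-\tilde h\le2H/s$. The system

$$
w\le\frac{2H}{s}+\sum_{k=1}^s\mu_k\theta_kw_k,\qquad(w_k,y)\in P(\tilde g_k),\quad k=1,\dots,s,
$$

is therefore valid for $h$. Each of its trees has height at most two and at most $n^2s\hat n$ leaves.

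By Propositions 3 and 4, $(w-2H/s,y)$ satisfies (SC1) and (SC2) for $\tilde h$. Corresponding marginal contributions of $h$ and $\tilde h$ differ by at most $2H/s$. Hence the cuts for $h$ are violated by at most $2(\hat n+1)H/s\le\varepsilon H$. Finally, $\theta_kw_k\le\min\{B_k,Q(y)\}$, which gives $w\le2H/s+f(Q(y))$. □

**Remark 2** Propositions 2–4 also apply to nested utilities, such as the deep submodular functions of [3]. Let $\phi:\mathbb Z_+\to\mathbb Z_+$ be concave and nondecreasing, with $\phi(0)=0$. As in Lemma 1, on any bounded range $\phi$ is a sum of $\phi(1)$ functions of the form $\min\{B,\cdot\}$. Applying $\phi$ to a sum of tree functions thus gives a sum of tree functions whose height is larger by one.

Consequently, (SC1) and (SC2) are implied by a polynomial-size formulation for every function built from the indicators of $\ell\in T$ by a bounded number of such layers, provided that the numbers of summands and the values $\phi(1)$ are polynomially bounded. The outermost function may be real-valued.

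## 6 Lower bounds

We show that Proposition 5 cannot be strengthened in three directions. All instances have one scenario and $d=0$. In the first two results, all weights are equal, so Proposition 5 gives a polynomial-size formulation after rescaling $f$.

### 6.1 The polyhedron defined by the submodular cuts

A small formulation that implies the submodular cuts must sometimes be strictly stronger than they are.

**Proposition 7** *For every utility $f$ and every $k\ge1$, there is an instance with $O(k^2)$ metaitems and $O(k^2)$ items of equal weight for which every extended formulation of*

$$
\{(w,y)\in\mathbb R\times[0,1]^{\hat n}:\ (w,y)\text{ satisfies (SC1) and (SC2)}\}
$$

*has size at least $(3/2)^k-1$.*

The proof is given in Appendix A.

### 6.2 Lifted inequalities derived from the Benders cuts

Each Benders cut gives a relaxation

$$
X_C:=\{(w,y)\in\mathbb R\times\{0,1\}^{\hat n}:\ w\le f(\lambda_C(y))\}.
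$$

This is a set of the type studied by Ahmed and Atamtürk [1], so the lifting procedures of [1, 20, 25] apply to it. If $f$ is affine, the covering LP implies every inequality valid for any $X_C$. The next result shows that no other utility admits a compact formulation with this property.

**Proposition 8** *Suppose that $f$ is not affine on $[0,\infty)$. For every even $n$, there is an instance with $n$ items of equal weight and $\binom n2$ metaitems with the following property. If $P$ is valid for $h$ and $P\subseteq\operatorname{conv}(X_C)$ for all $C\subseteq N$, then every extended formulation of $P$ has size $2^{\Omega(n)}$.*

*Proof* Choose $x_0>0$ such that $f$ is not affine on any neighborhood of $x_0$. The items are the vertices of the complete graph $K_n$, each of weight $a:=x_0/n$. The metaitems are its edges, and each edge covers its endpoints. Put $F(t):=f(at)$ and

$$
\beta:=\frac{F(n+1)-F(n-1)}2,\qquad\gamma:=F(n)-\frac{F(n-1)+F(n+1)}2.
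$$

By the choice of $x_0$, we have $\gamma>0$.

Let $U\subseteq N$ have odd cardinality, and let $\delta(U)$ be the set of edges with exactly one endpoint in $U$. Then $\lambda_{N\setminus U}(y)=a\,t_U(y)$, where

$$
t_U(y):=n-|U|+\sum_{\ell\in\hat N}|\ell\cap U|\,y_\ell.
$$

We claim that

$$
w\le F(n)-\gamma+\beta\,(t_U(y)-n)+\gamma\,y(\delta(U))\tag{8}
$$

is valid for $X_{N\setminus U}$. Let $y$ be binary. If $t_U(y)\ne n$, concavity bounds $F(t_U(y))$ by the line through $(n-1,F(n-1))$ and $(n+1,F(n+1))$. This line is the right-hand side of (8) without its last term. If $t_U(y)=n$, then $y(\delta(U))$ is odd, so the right-hand side is at least $F(n)$. This proves the claim.

Intersect $P$ with the equations $w=F(n)$ and $y(\delta(\{j\}))=1$, $j\in N$. By validity, the intersection contains every perfect matching. On the intersection, $t_U(y)=n$, and (8) reduces to $y(\delta(U))\ge1$. By Edmonds [9], these inequalities, the degree equations, and nonnegativity describe the perfect matching polytope. The intersection therefore projects onto this polytope, all of whose extended formulations have size $2^{\Omega(n)}$ by Rothvoß [23]. □

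Only the inequalities (8) are used in the proof. They are obtained from (SC3) for $X_{N\setminus U}$, with $S$ a set of $(|U|-1)/2$ edges inside $U$, by lifting the variables in $S$. For $|U|\ge3$, they are single-phase lifted inequalities in the sense of Li et al. [20].

### 6.3 The dependence on the total weight

The dependence on $W$ in Proposition 5 cannot be made polylogarithmic.

**Proposition 9** *For every $n$, there are a smooth utility $f$ and an instance with $\hat n=n$ and integer weights of total $W=2^n-1$ with the following property. If $P$ is valid for $h$ and implies (SC1), then every extended formulation of $P$ has size at least $\sqrt{W+1}-n-2$.*

The proof is given in Appendix B.

## 7 Conclusions

For polynomially bounded integer weights, one LP of polynomial size implies all the cuts compared by Coniglio et al. [8] for Problem (1). This holds although the polyhedron defined by the submodular cuts has no compact description in general. For nonaffine utilities, the result does not extend to lifted Benders cuts.

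The degree of our polynomial is proportional to the depth constant of the networks of [2], so Ref(SN) is not a practical formulation. It remains open whether a small degree is possible.

Another question is which inner functions admit a similar result. Some restriction is necessary. If $h$ is a matroid rank function, intersecting a valid polyhedron that implies (SC3) with $w=y(\hat N)$ gives the matroid polytope, and some matroid polytopes require exponential size (Rothvoß [22]). Our proof covers laminar matroids of bounded height composed with a set-union operator. We do not know the answer for graphic matroids composed with this operator, an extension in the direction suggested in [8].

## A Proof of Proposition 7

We use two known facts. First, if a polyhedron has an extended formulation of size $s$, then every matrix of slacks of valid inequalities at points of the polyhedron has nonnegative rank at most $s+1$ (Yannakakis [27]). Second, the matrix with entries $(1-u^\top b)^2$, for $u,b\in\{0,1\}^k$, has nonnegative rank at least $(3/2)^k$ (Kaibel and Weltge [18], sharpening Fiorini et al. [12]).

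*The instance.* Create a pair $A_i$ of metaitems for each $i\in\{1,\dots,k\}$, and a pair $C_J$ for each $J\subseteq\{1,\dots,k\}$ with $|J|\in\{1,2\}$. For each such $J$, create two items. The first is covered by the metaitems in $C_J$, and the second by those in $C_J\cup\bigcup_{i\in J}A_i$.

For $b\in\{0,1\}^k$, define $y^b$ by

$$
y^b(A_i)=\frac12,\qquad y^b(C_{\{i\}})=\frac12-\frac{b_i}4,\qquad y^b(C_{\{i,i'\}})=\frac{b_ib_{i'}}2,
$$

splitting each total equally within its pair. For an item $j$, let $t_j:=1-y^b(\hat N(j))$. The first item of every $J$ has $t_j\ge1/2$. The second has $t_j=b_i/4$ if $J=\{i\}$, and $t_j=-b_ib_{i'}/2$ if $J=\{i,i'\}$.

*The identity utility.* Suppose first that $f(x)=x$ and that all weights are one. Every item is covered by at least two metaitems, so the right-hand side of (SC1) at $y^b$ is

$$
n-\sum_{j\notin N(S)}t_j.
$$

If $S$ meets $C_J$, removing $C_J$ from $S$ uncovers the first item of $J$ and possibly the second. This does not increase the expression. Its minimum is therefore attained at one of the sets $S_u:=\bigcup_{i:u_i=0}A_i$, with $u\in\{0,1\}^k$.

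Let $\tau_b$ be the sum of $t_j$ over the first items. At $S_u$, the expression equals

$$
n-\tau_b-\frac{u^\top b}4+\frac12\binom{u^\top b}2=n-\tau_b-\frac14+\frac{(1-u^\top b)^2}4.
$$

Thus, with $w^b:=n-\tau_b-1/4$, the point $(w^b,y^b)$ satisfies (SC1), and its slack at $S_u$ is $(1-u^\top b)^2/4$.

We next check (SC2). An item $j$ contributes $y^b(\hat N(j))$ to its right-hand side if $|\hat N(j)\cap S|\le1$, and $1+y^b(\hat N(j)\setminus S)$ otherwise. Let $S'$ be the union of the pairs contained in $S$. If $j\in N(S')$, the contribution is at least one. Otherwise, $|\hat N(j)\cap S|\le3$, so $y^b(\hat N(j)\cap S)\le3/4$, and the contribution is at least $y^b(\hat N(j))$. Hence the right-hand side of (SC2) for $S$ is at least that of (SC1) for $S'$.

*An arbitrary utility.* Give every item weight $\theta>0$. As $\theta\to0$, the set function $(h-f(0))/(\theta f'(0))$ converges to the one just considered. There are finitely many cuts and vectors $b$. We can therefore choose

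$$
w^b_\theta=f(0)+\theta f'(0)\big(w^b-o(1)\big)
$$

so that every point $(w^b_\theta,y^b)$ satisfies all the cuts. After division by $\theta f'(0)$, its slack in (SC1) for $S_u$ converges to $(1-u^\top b)^2/4$.

The matrices of nonnegative rank at most a given number form a closed set: normalize the columns of the left factor to have sum one and pass to a convergent subsequence. For sufficiently small $\theta$, the slack matrix thus has nonnegative rank at least $(3/2)^k$, and the claim follows. □

## B Proof of Proposition 9

We adapt the transcendence argument used for polygons by Fiorini et al. [13]. Let metaitem $j$ cover only item $j$, of weight $2^{j-1}$. The values of $h$ are then $f(0),\dots,f(W)$.

Start with $1-e^{-x}$ and add multiples of smooth bump functions with disjoint compact supports centered at $0,\dots,W$. Sufficiently small multiples preserve $f'>0$ and $f''<0$. The resulting vectors $(f(0),\dots,f(W))$ fill an open set, so we can choose $f$ for which these $W+1$ values are algebraically independent over $\mathbb Q$.

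Consider an extended formulation of $P$ of size $s$. Solving its equations gives a representation

$$
P=\{Gx+c:\ Ax\le b\},
$$

where $A$ has $s$ rows and $G$ has $n+1$ rows. Keeping only a column basis of the matrix obtained by stacking $A$ and $G$ does not change $P$. We may thus assume that $x$ has at most $s+n+1$ coordinates, so the representation contains at most $(s+n+2)^2$ numbers.

For each $T$, validity and (SC1) give $h(T)=\max\{w:(w,\chi^T)\in P\}$. The finite optimal value of an LP belongs to the field generated by its data. Hence the field generated by the representation has transcendence degree at least $W+1$, and $(s+n+2)^2\ge W+1$. □

## References

1. Ahmed, S., Atamtürk, A.: Maximizing a class of submodular utility functions. Math. Program. **128**, 149–169 (2011)
2. Ajtai, M., Komlós, J., Szemerédi, E.: Sorting in $c\log n$ parallel steps. Combinatorica **3**, 1–19 (1983)
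3. Bai, W., Noble, W.S., Bilmes, J.A.: Submodular maximization via gradient ascent: the case of deep submodular functions. In: Advances in Neural Information Processing Systems 31 (2018)
4. Bazzi, A., Fiorini, S., Huang, S., Svensson, O.: Small extended formulation for knapsack cover inequalities from monotone circuits. arXiv:1609.03737 (2016)
5. Bera, S.K., Gupta, S., Kumar, A., Roy, S.: Approximation algorithms for edge partitioned vertex cover problems. arXiv:1112.1945 (2011)
6. Calinescu, G., Chekuri, C., Pál, M., Vondrák, J.: Maximizing a submodular set function subject to a matroid constraint. In: IPCO 2007, LNCS 4513, pp. 182–196. Springer (2007)
7. Chekuri, C., Quanrud, K., Zhang, Z.: On approximating partial set cover and generalizations. arXiv:1907.04413 (2019)
8. Coniglio, S., Furini, F., Ljubić, I.: Submodular maximization of concave utility functions composed with a set-union operator with applications to maximal covering location problems. Math. Program. **196**, 9–56 (2022)
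9. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
10. Feige, U.: A threshold of $\ln n$ for approximating set cover. J. ACM **45**, 634–652 (1998)
11. Fiorini, S., Huynh, T., Weltge, S.: Strengthening convex relaxations of 0/1-sets using Boolean formulas. arXiv:1711.01358 (2017)
12. Fiorini, S., Massar, S., Pokutta, S., Tiwary, H.R., de Wolf, R.: Exponential lower bounds for polytopes in combinatorial optimization. J. ACM **62**(2), 17 (2015)
13. Fiorini, S., Rothvoß, T., Tiwary, H.R.: Extended formulations for polygons. Discrete Comput. Geom. **48**, 658–668 (2012)
14. Goemans, M.X.: Smallest compact formulation for the permutahedron. Math. Program. **153**, 5–11 (2015)
15. Göös, M., Jain, R., Watson, T.: Extension complexity of independent set polytopes. arXiv:1604.07062 (2016)
16. Hrubeš, P.: On the nonnegative rank of distance matrices. Inf. Process. Lett. **112**, 457–461 (2012)
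17. Inamdar, T., Varadarajan, K.: On the partition set cover problem. arXiv:1809.06506 (2018)
18. Kaibel, V., Weltge, S.: A short proof that the extension complexity of the correlation polytope grows exponentially. Discrete Comput. Geom. **53**, 397–401 (2015)
19. Karchmer, M., Wigderson, A.: Monotone circuits for connectivity require super-logarithmic depth. SIAM J. Discrete Math. **3**, 255–265 (1990)
20. Li, K., Wang, Y.-R., Chen, W.-K., Dai, Y.-H.: On strong valid inequalities for a class of mixed-integer nonlinear sets with box constraints. arXiv:2601.18358 (2026)
21. Nemhauser, G.L., Wolsey, L.A., Fisher, M.L.: An analysis of approximations for maximizing submodular set functions-I. Math. Program. **14**, 265–294 (1978)
22. Rothvoß, T.: Some 0/1 polytopes need exponential size extended formulations. Math. Program. **142**, 255–268 (2013)
23. Rothvoß, T.: The matching polytope has exponential extension complexity. J. ACM **64**(6), 41 (2017)
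24. Sherali, H.D., Adams, W.P.: A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. SIAM J. Discrete Math. **3**, 411–430 (1990)
25. Shi, X., Prokopyev, O.A., Zeng, B.: Sequence independent lifting for the set of submodular maximization problem. In: IPCO 2020. Springer (2020)
26. Wolsey, L.A.: An analysis of the greedy algorithm for the submodular set covering problem. Combinatorica **2**, 385–393 (1982)
27. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
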